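# Learning Rates for Partially Supervised Named Entity Recognition via Known Corpus Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a tagger can be learned from low-recall annotations and known corpus statistics. Effland and Collins (2021) showed that the exact entity ratio identifies a deterministic, realizable tagger if there are no false positives and every entity has some chance of being annotated. We determine when these assumptions yield a learning rate for sentence error, with constants that may depend on the distribution. We treat the entity ratio (with light-tailed sentence lengths) and any finite list of bounded statistics that includes the per-sentence ratio. In both settings, the best rate from $m$ sentences for a measurably parameterized model is at least nearly exponential, is exactly $m^{-1/2}$, or does not exist. With the ratio alone, a rate exists exactly when the model is covered by countably many scoring functions, each with one real bias on the `O` tag. A linear head on two features that are dense in some open set has no rate, whichever finitely many bounded statistics are known.

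## 1 Introduction

Training data for named entity recognition (NER) often has high precision and low recall. An unmarked token may then be an entity or not, so the annotations alone never penalize a tagger for predicting too many entities. Effland and Collins (2021) supply the missing pressure with one number, the expected entity ratio (EER). They prove that, given the exact ratio, every minimizer of their population loss is the true tagger. They leave consistency to future work.

Their theorem asks very little of the annotator. Omissions may be biased in any way, as long as each entity is marked with positive probability. We ask how far the conclusion can be strengthened under that assumption. Does the error fall at some guaranteed rate? If not, would a better loss help, or further statistics such as per-type ratios and feature expectations?

We assume throughout that tags are deterministic and realizable and that annotations have no false positives. We first check that the EER estimator is consistent when the mean sentence length is finite (Theorem 3). Our main result then classifies all measurably parameterized models by their best rate over all learners (Theorem 4). It holds for the entity ratio with light-tailed lengths, and for any finite list of bounded statistics that includes the per-sentence ratio.

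The classification shows that the ratio pays for a single real parameter, the bias on the `O` tag. Further statistics can pay for further parameters, but no finite list of bounded statistics suffices for a linear head on two somewhere dense features (Theorem 5). Any fixed margin of uncertainty in the statistics removes the rate of every uncountable model (Theorem 6). Finally, for the Exploratory Expert annotator of Effland and Collins, we give a four-word model for which the ratio yields no rate $m^{-\alpha}$ with fixed $\alpha>0$ (Theorem 7).

## 2 Related Works

Our problem is a structured form of positive-unlabeled learning with selection bias (Bekker et al., 2019). The closest finite-sample results are those of Coudray et al. (2023) and Mansouri and Ben-David (2025), who give nearly matching bounds for VC classes. Their upper bounds need a floor on the annotation probability or a bounded weight ratio, and they become vacuous without one. Their lower bounds let the hard distribution change with the sample size, so they do not rule out a rate for each fixed distribution. Kato et al. (2019) use the class prior to threshold a learned score when the bias preserves order. We assume neither a floor nor an order.

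Distribution-dependent rates go back to Devroye (1982), Antos and Lugosi (1998), and Schuurmans (1997), who studied chains of concepts. Bousquet et al. (2021) classified them for realizable supervised learning, and Hanneke and Moran (2026) for agnostic learning. In those settings every VC class has a rate, which fails here. Kalavasis et al. (2025) study rates for identifying countable language collections from positive examples, without known statistics. Known expectations are the basis of expectation regularization (Mann and McCallum, 2007) and posterior regularization (Ganchev et al., 2010). To our knowledge, the rates they permit under unrestricted annotation bias had not been characterized.

We borrow several tools. Our learner extends identification by enumeration (Gold, 1967). Our stability condition is a linear modulus of continuity in the spirit of Donoho and Liu (1991). The lower bounds combine the two-point method (Le Cam, 1973) with the Baire category argument behind the uniform boundedness principle. They also use a pruning step familiar from the open graph dichotomy (Feng, 1993). Covers by countably many chains were studied in descriptive set theory by Harrington et al. (1988).

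## 3 Methods

We set up the problem in § 3.1 and define the known statistics and rates in § 3.2. The structural condition is introduced in § 3.3, and the main results are stated in § 3.4. All proofs are in the Appendix.

### 3.1 Problem Setup and Notation

Let $\mathcal X$ be a finite or countable vocabulary, $\Sigma\subseteq\mathcal X^+$ the set of possible sentences, and $\mathcal Y$ a finite tag set containing `O`. Write $N(y)$ for the number of entity (non-`O`) tags in a tag sequence $y$.

A *tagger* $h$ maps each $x\in\Sigma$ to some $h(x)\in\mathcal Y^{|x|}$. Under pointwise convergence, the taggers form a compact metrizable space. A *model* is a set $H=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is a Borel subset of a Polish space such as $\mathbb R^d$ and each map $\theta\mapsto h_\theta(x)$ is Borel. The Viterbi decoders of a neural CRF are an example.

**Assumption 1.** *A problem consists of a distribution $P$ on $\Sigma$ with support $\mathcal S$, a true tagger $h^*\in H$, and an annotator $\tilde p(\tilde y\mid x)$. The data are $m$ independent pairs $(x,\tilde y)$. For every $x\in\mathcal S$ and position $i$:*

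*(c1) $\tilde y_i\in\{\mathtt O,h^*(x)_i\}$ with probability one.*

*(c2) If $h^*(x)_i\ne\mathtt O$, then $\tilde y_i=h^*(x)_i$ with positive probability.*

This is the assumption of Effland and Collins, stated for decoders and with open vocabularies also allowed.

### 3.2 Known Statistics and Rates

Fix a statistic $\Phi(x,y)\in\mathbb R^r$ and a normalizer $s(x)$, and write $\Phi_h(x)=\Phi(x,h(x))$. The learner is given the exact value of
$$\rho^*=\mathbb E[\Phi_{h^*}(x)]\,/\,\mathbb E[s(x)].$$
We consider two settings.

**Ratio setting.** Here $\Phi(x,y)=N(y)$ and $s(x)=|x|$, so $\rho^*$ is the expected entity ratio. We add the condition that $\mathbb E\,e^{\kappa|x|}<\infty$ for some $\kappa>0$, which may depend on the problem.

**Statistics setting.** Here $s(x)=1$, and $\Phi$ is any function into $[-1,1]^r$ whose first coordinate is $N(y)/|x|$. Lengths are unrestricted. The other coordinates may be per-type ratios, per-domain ratios, or any bounded features.

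In both settings $\|\Phi(x,y)\|\le s(x)$, where $\|\cdot\|$ is the maximum norm.

A learner knows $H$ and $\Phi$. It may be randomized and may output any tagger $\hat h$. Its error is $\mathrm{Err}_m=\Pr[\hat h(x)\ne h^*(x)]$, taken over the data and a fresh sentence $x\sim P$.

Let $R(m)$ be a positive sequence tending to zero. We say that $H$ *has rate* $R$ if some learner satisfies
$$\sup_m\ \mathrm{Err}_m/R(m)<\infty\quad\text{on every problem.}$$
Thus "no rate" means that for every learner and every $R$, however slow, this supremum is infinite on some fixed problem.

### 3.3 Stable Families

A *weighting* is a finitely supported function $w:\Sigma\to[0,\infty)$. The gap between the statistics of two taggers under $w$ is
$$\Delta_w(h,h')=\Big\|\sum_x w(x)\big(\Phi_h(x)-\Phi_{h'}(x)\big)\Big\|.$$
A family $G$ of taggers is *$K$-stable*, for $0<K<\infty$, if all $h,h'\in G$ and all weightings $w$ satisfy
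$$\sum_{x:\,h(x)\ne h'(x)}w(x)\ \le\ K\,\Delta_w(h,h').\tag{1}$$
A family is *tame* if it is covered by countably many stable families, whose constants may differ. Singletons are stable, so countable models are tame.

For the ratio, stability has a familiar form. Write $h\preceq h'$ if $N(h(x))<N(h'(x))$ whenever $h(x)\ne h'(x)$. The *cost-aware path* of an arbitrary scoring function $\sigma$ is the family
$$h_b(x)=\arg\max_y\ \sigma(x,y)+bN(y),\qquad b\in\mathbb R,$$
with ties broken by a fixed order. This amounts to charging $b$ for each `O` tag, as in the cost-aware decoding baseline of Effland and Collins.

**Proposition 2.** *In the ratio setting, the following are equivalent for a family of taggers: it is stable; it is a chain under $\preceq$; it is contained in a cost-aware path.*

### 3.4 Consistency and Rates

For a probabilistic model $p(y\mid x;\theta)$, the EER objective is
$$L(\theta)=L_p(\theta)+\lambda_u\max\{0,|\rho-\hat\rho_\theta|-\gamma\}.$$
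Here $L_p$ is the average negative log marginal probability of the annotated entity tags. The quantity $\hat\rho_\theta$ is the model's expected fraction of entity tags among the training tokens.

**Theorem 3.** *Let Assumption 1 hold with $\mathbb E|x|<\infty$, and suppose some $\theta^*$ has $p(h^*(x)\mid x;\theta^*)=1$ on $\mathcal S$. Let $\rho$ be the true entity ratio, $\gamma=0$ and $\lambda_u>0$. If $L(\theta_m)\le\inf_\theta L(\theta)+o(1)$, then almost surely*
$$\sum_xP(x)\,p(h^*(x)\mid x;\theta_m)\to1.$$

Our main theorem says how fast any learner can converge.

**Theorem 4.** *Under Assumption 1, in either setting of § 3.2, every model $H$ falls into exactly one of three cases.*

*(i) $H$ is countable. Then it has every rate $e^{-u(m)}$ with $u(m)=o(m)$.*

*(ii) $H$ is uncountable and tame. Then it has rate $R$ if and only if $\liminf_m\sqrt m\,R(m)>0$.*

*(iii) $H$ is not tame. Then it has no rate.*

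Informally, the annotations and the ratio together can select one of countably many families, because finitely many annotated tags eliminate each wrong one. Within an uncountable family, however, the annotator can postpone the relevant evidence for as long as it likes. Only the statistics then help, and their empirical versions are accurate to order $m^{-1/2}$.

In the ratio setting, the optimal learner minimizes the EER objective within the first chain of a cover on which the objective is nearly zero. We make no claim about its computational cost, nor about when case (i) allows a fully exponential rate.

## 4 Benchmark Examples

### 4.1 Models

Each tagger in this section labels a sentence either entirely with `O` or entirely with a unit-entity tag `U`.

**Linear heads $H_d$.** Let $g:\Sigma\to\mathbb R^d$ be a frozen encoder whose image is dense in some nonempty open set. The tagger $h_{v,v_0}$ outputs `U` when $v\cdot g(x)+v_0>0$. This is a CRF with a linear scoring layer and no transition weights. Two instances are:

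- one-word sentences from an open vocabulary, with $g$ a somewhere dense word embedding;
- all sentences over $d+1$ words, with $g(x)$ the relative frequencies of the first $d$ words.

**Grouped thresholds $T_k$.** The sentences are split into $k$ groups, and a scalar feature is dense in $(0,1)$ within each group. A tagger has one real threshold per group and outputs `U` above it.

### 4.2 Results

**Theorem 5.** *Under Assumption 1:*

*(a) $H_1$ has optimal rate $m^{-1/2}$ in both settings.*

*(b) In the statistics setting, some $\Phi$ with $r$ coordinates gives $T_k$ a rate if and only if $r\ge k$. In the ratio setting, $T_k$ has no rate for $k\ge2$.*

*(c) For $d\ge2$, $H_d$ has no rate in the ratio setting, and no rate in the statistics setting for any $r$ and any $\Phi$.*

| Model | Exhaustive annotation | Exact ratio | Best finite list of bounded statistics | Statistics up to a margin |
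|---|---|---|---|---|
| $H_1$ | $O(1/m)$ | $m^{-1/2}$ | $m^{-1/2}$ | no rate |
| $T_k$, $k\ge2$ | $O(1/m)$ | no rate | $m^{-1/2}$ | no rate |
| $H_d$, $d\ge2$ | $O(1/m)$ | no rate | no rate | no rate |

*Table 1: Rates for the benchmark models. The exhaustive column is the VC bound of Haussler et al. (1994). The last column follows from Theorem 6.*

Part (c) holds even when the statistics determine the tagger. Suppose $g$ is bounded, and view taggers as $0/1$-valued. By the argument of Chow (1961), $P$ and the $d+1$ numbers $\mathbb E[h^*(x)(1,g(x))]$ determine $h^*$ on $\mathcal S$ without any annotations. There is still no rate.

Nor does extra unannotated text help, in any finite amount depending on $m$. A learner with that many more annotated sentences could imitate the method and would have some rate.

For closed vocabularies, the statistics-setting part of (c) may use heavy-tailed lengths, and we do not claim it under light tails. For open vocabularies, one-word sentences suffice.

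### 4.3 Analysis of the Margin

In practice the ratio is known only up to a margin $\gamma$. To model this, let each problem also specify a vector $\rho$ with $\|\rho-\rho^*\|\le\gamma$, which the learner receives in place of $\rho^*$.

**Theorem 6.** *Under Assumption 1, in either setting and for any fixed $\gamma>0$, no uncountable model has a rate.*

## 5 EE vs. Exhaustive Annotation

The lower bounds so far choose the annotator. We now fix it to be the per-document rule of the Exploratory Expert (EE) scheme, treating each $x$ as a document. The annotator reads from left to right, marks each entity independently with probability $0.8$, and stops after ten marks. This rule satisfies (c1) and (c2).

Let $H_{\rm EE}$ be the following model over the words `a`, `b`, `c`, `d`. Every `d` is tagged `U`. The other tokens are tagged by the three-word instance of $H_2$, applied to the sentence with its `d`s deleted. Under exhaustive annotation this model is learned with error $O(1/m)$.

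**Theorem 7.** *In the ratio setting, for every learner and every $\alpha>0$, there is a problem for $H_{\rm EE}$ with the EE annotator on which $\sup_m m^{\alpha}\,\mathrm{Err}_m=\infty$.*

This is a worst-case statement about large samples. It is compatible with the gains that Effland and Collins measured at modest annotation budgets.

## 6 Conclusions

For deterministic, realizable tags without false positives, positive entity support and the exact ratio make the EER estimator consistent. In the two settings studied, they give a learning rate only for tame models. This excludes a linear head on two somewhere dense features, whichever finitely many bounded statistics are added.

The lower bounds use real-valued parameters and annotation probabilities that can be arbitrarily small. A rate for such a model must therefore come from a further assumption, such as a floor on those probabilities. A different loss cannot provide one.

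## A Appendix: Proofs

We write $\hat P$ and $\hat{\mathbb E}$ for the empirical distribution and mean. Besides Baire's theorem and Pinsker's inequality, we use three standard facts.

- **(F1)** Let $\xi$ be centered, with $\mathbb E e^{\kappa|\xi|}<\infty$ for some $\kappa>0$. There is $c>0$ such that the mean of $m$ independent copies exceeds $t\in(0,1]$ in absolute value with probability at most $2e^{-cmt^2}$ (Vershynin, 2018, § 2.8).
- **(F2)** Over a class of sets of finite VC dimension, $\mathbb E\sup_D|\hat P(D)-P(D)|=O(m^{-1/2})$ (Devroye and Lugosi, 2001, Chs. 3–4).
- **(F3)** In Polish spaces, the image of a Borel set under a Borel map is a continuous image of a Polish space (Kechris, 1995, § 14).

### A.1 Proof of Proposition 2

A chain satisfies (1) with $K=1$. Now suppose $h$ and $h'$ are incomparable. Either they differ on a sentence where their counts are equal, or their counts differ in opposite directions on two sentences. In both cases some nonzero weighting on those sentences has $\Delta_w(h,h')=0$, so (1) fails.

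Next take $b<b'$ on a cost-aware path, with $y=h_b(x)\ne y'=h_{b'}(x)$. Adding the two optimality inequalities gives $N(y')\ge N(y)$. Equality would make $y$ and $y'$ tie at both $b$ and $b'$, contradicting the fixed tie-breaking order. So paths are chains.

Finally, let $G$ be a chain. Enumerate $\Sigma=\{x_1,x_2,\dots\}$ and put
$$b(h)=\sum_i2^{-i}N(h(x_i))/|x_i|\in[0,1].$$
Fix $x=x_i$, and let $y_0,\dots,y_k$ be the values that $G$ takes at $x$, in increasing order of $N$. If $h(x)=y_{j-1}$ and $h'(x)=y_j$, then $h\preceq h'$, so $b(h')\ge b(h)+2^{-i}/|x|$. Hence some $\beta_j$ strictly separates these two sets of $b$-values, and $\beta_1<\dots<\beta_k$.

Set $\sigma(x,y_0)=0$ and $\sigma(x,y_j)=\sigma(x,y_{j-1})-\beta_j(N(y_j)-N(y_{j-1}))$. Give all other taggings sufficiently negative scores. Then $y_j$ beats $y_{j-1}$ exactly when $b>\beta_j$, so the unique maximizer at $b(h)$ is $h(x)$. ∎

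### A.2 Proof of Theorem 3

Work on the probability-one event that the frequencies of all pairs $(x,\tilde y)$, and the empirical means of $|x|$ and $N(h^*(x))$, converge to their expectations. Then $L(\theta^*)\to0$. Hence $L_p(\theta_m)\to0$ and $\hat\rho_{\theta_m}\to\rho$.

Under $p(\cdot\mid x;\theta_m)$, let $a_m(x)$ be the expected number of wrongly tagged entity positions. Let $o_m(x)$ be the expected number of wrongly tagged `O` positions.

The terms of $L_p$ are nonnegative, so the likelihood of each pair of positive probability tends to one. By (c2), $a_m(x)\to0$ on $\mathcal S$. For every finite $F$ we then have $\limsup\hat{\mathbb E}a_m\le\mathbb E[|x|\mathbf 1(x\notin F)]$, so $\hat{\mathbb E}a_m\to0$.

The model's expected entity count at $x$ is at least $N(h^*(x))-a_m(x)+o_m(x)$. Therefore
$$\hat{\mathbb E}o_m\le\hat\rho_{\theta_m}\hat{\mathbb E}|x|-\hat{\mathbb E}N(h^*(x))+\hat{\mathbb E}a_m\to0,$$
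and $o_m(x)\to0$ on $\mathcal S$. Since $1-p(h^*(x)\mid x;\theta_m)\le a_m(x)+o_m(x)$, dominated convergence finishes the proof. ∎

### A.3 Proof of Theorem 4: Upper Bounds

**The learner.** Cover $H$ by stable families $G_1,G_2,\dots$, using singletons if $H$ is countable. Each instance of (1) involves finitely many sentences, so closures of stable families are stable. We may therefore take each $G_j$ to be closed.

Fix $t_m\in(0,1]$ with $t_m\to0$, and let $M(h)=\hat{\mathbb E}[\Phi_h(x)-\rho^*s(x)]$. Say that $h$ *fits* if it reproduces every annotated entity tag. The learner finds the least $j$ for which $G_j$ contains a fitting $h$ with $\|M(h)\|\le t_m$. It outputs a fitting member of that family with the smallest $\|M\|$. The minimum exists because $M$ takes finitely many values. If there is no such $j$, the output is arbitrary.

**Selecting the family.** Let $j^*$ be the least index whose family contains a tagger equal to $h^*$ on $\mathcal S$. We may identify $h^*$ with that tagger. It fits, by (c1). By (F1), $\|M(h^*)\|\le t_m$ except with probability $O(e^{-cmt_m^2})$.

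Suppose $j^*>1$. By compactness, there is a finite $F_0\subseteq\mathcal S$ such that every member of $G_1\cup\dots\cup G_{j^*-1}$ differs from $h^*$ somewhere on $F_0$. Let $p=\min_{x\in F_0}P(x)/|x|$. Choose a finite $F$ with $F_0\subseteq F\subseteq\mathcal S$ and $\mathbb E[s(x)\mathbf 1(x\notin F)]\le p/8$. By (c2) and (F1), the following hold except with probability $O(e^{-cm})$:

- every entity tag of $h^*$ on $F$ is annotated at least once;
- $\hat P(x)/|x|\ge p/2$ for all $x\in F_0$;
- $\hat{\mathbb E}[s(x)\mathbf 1(x\notin F)]\le p/4$.

A fitting $h$ from an earlier family then keeps all entity tags of $h^*$ on $F$, and adds at least one on $F_0$. In the first coordinate,
$$M_1(h)\ge M_1(h^*)+p/2-p/4\ge p/4-t_m,$$
which exceeds $t_m$ for large $m$. So the learner selects $G_{j^*}$ except with probability $O(e^{-cmt_m^2})$.

**Countable models.** Selecting $G_{j^*}$ gives zero error. Take $t_m=\min\{1,((|u(m)|+1)/m)^{1/4}\}$. Then $mt_m^2/(|u(m)|+1)\to\infty$, which proves (i).

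**Tame models.** Take $t_m=m^{-1/4}$, and let $G_{j^*}$ be $K$-stable. When it is selected, (1) with $w=\hat P$ gives
$$\hat P(\hat h\ne h^*)\le K\|M(\hat h)-M(h^*)\|\le2K\|M(h^*)\|.$$
The right side has expectation $O(m^{-1/2})$. By (F2), it remains to show that the sets $\{x:h(x)\ne h^*(x)\}$, for $h\in G_{j^*}$, have finite VC dimension.

In the ratio setting they form two nested families, one for $h\succeq h^*$ and one for $h\preceq h^*$. They therefore cut at most $2(n+1)$ patterns from $n$ sentences.

In the statistics setting, fix $n$ sentences $x_1,\dots,x_n$. By (1), taggers with different patterns have vectors $\sum_i\Phi_h(x_i)\in[-n,n]^r$ at distance at least $1/K$. So there are at most $(2Kn+1)^r$ patterns.

Both counts are below $2^n$ for large $n$. Hence $\mathrm{Err}_m=O(m^{-1/2})$. ∎

### A.4 Proof of Theorem 4: Lower Bounds

For $e\in(0,1]^\Sigma$, the annotator $e$ marks all entities of $x$ with probability $e(x)$, and otherwise marks none. It satisfies (c1) and (c2). Write $|w|=\sum_xw(x)$, and $\|\nu\|_\kappa=\sum_x|\nu(x)|e^{\kappa s(x)}$ for a signed measure $\nu$.

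We use the following two-point bound. Suppose two problems give the learner the same statistics, and their $m$-sample laws are within total variation $1/2$. Suppose also that each $x$ in the support of $w$ has probability $w(x)$ in both problems, and that the two true taggers differ at every such $x$. The two error probabilities at such an $x$ sum to at least $1/2$, so
$$\mathrm{Err}_m+\mathrm{Err}'_m\ge|w|/2.\tag{2}$$

Let $H$ have rate $R$. Apply Lemma 8 below with $\kappa=1$ and $\mathcal E=(0,1]^\Sigma$. Take "small" to mean countable when proving (ii), and tame when proving (iii).

Let $h,h'\in G$, and let $w$ be a weighting with $\|w\|_1\le\delta$ that is supported where $h\ne h'$. (Here $\|\cdot\|_1$ is the weighted norm with $\kappa=1$.) Then $w$ vanishes on $F$. Compare $(P_{h,w},h)$ with $(P_{h',w},h')$, both under the annotator equal to $e$ on $F$ and to a constant $\eta$ elsewhere.

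At $\eta=0$, the conditional law of $\tilde y$ given $x$ is the same in both. By Lemma 8(a) and (b), the $\chi^2$ divergence between single examples is at most $B^2\Delta_w(h,h')^2/q$. Since KL divergence is at most $\chi^2$ divergence, Pinsker's inequality bounds the total variation between the samples by $B\Delta_w(h,h')\sqrt{m/q}$.

Raising $\eta$ to $1/(8m)$ makes both problems valid and moves each sample law by at most $1/8$. With $c_0=\sqrt q/(4B)$, inequality (2) and Lemma 8(c) give
$$\Delta_w(h,h')\le c_0/\sqrt m\quad\Longrightarrow\quad|w|\le4CR(m).\tag{3}$$

**Uncountable models.** The family $G$ contains two taggers that differ at some $x$. Put weight $c_0/(2s(x)\sqrt m)$ on $x$. For large $m$ the norm condition holds, and (3) gives $\liminf_m\sqrt m\,R(m)>0$. This completes (ii).

**Models that are not tame.** Now $G$ is not stable.

In the ratio setting, § A.1 gives $h,h'\in G$ and a nonzero $w$, supported where they differ, with $\Delta_w(h,h')=0$. Scale it so that $\|w\|_1\le\delta$. Then (3) bounds $R(m)$ away from zero.

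In the statistics setting, fix $m$ and take $h,h',w$ that violate (1) with $K=\delta\sqrt m/c_0$. Discard the sentences where $h=h'$, which changes neither side of (1). Scale so that $|w|=\delta/3$. Since $s=1$, we have $\|w\|_1\le3|w|=\delta$. Also $\Delta_w(h,h')<|w|/K\le c_0/\sqrt m$. So (3) gives $R(m)\ge\delta/(12C)$ for every $m$.

Both conclusions contradict $R(m)\to0$, which proves (iii). ∎

**Lemma 8.** *Let "small" mean countable, or let it mean tame, and suppose $H$ is not small. Fix $\kappa>0$. Let $\mathcal E$ be either $(0,1]^\Sigma$ or the single EE annotator. Suppose a learner has $\mathrm{Err}_m=O(R(m))$ on every problem with annotator in $\mathcal E$.*

*Then there exist finite sets $A\subseteq F\subseteq\Sigma$, a non-small family $G\subseteq H$ whose members agree on $F$, an annotator $e\in\mathcal E$, and constants $B,C,q,\delta>0$ with the following property. For each $h\in G$ and each weighting $w$ that vanishes on $F$ and has $\|w\|_\kappa\le\delta$, there is a distribution $P_{h,w}$ such that:*

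*(a) $P_{h,w}$ equals $w$ outside $F$, does not depend on $h$ on $F\setminus A$, and is at least $q$ on $A$.*

*(b) $\sum_{x\in A}|P_{h,w}(x)-P_{h',w}(x)|\le B\,\Delta_w(h,h')$ for all $h,h'\in G$.*

*(c) All pairs $(P_{h,w},h)$ have the same $\rho^*$. With any annotator in $\mathcal E$ that agrees with $e$ on $F$, they satisfy $\mathrm{Err}_m\le CR(m)$ for all $m$.*

*Proof.* **Step 1: pruning.** By (F3), there are a Polish space $Z$ and a continuous surjection $f:Z\to H$. Fix a countable base of $Z$, and delete every basic open set whose image is small. Subsets and countable unions of small sets are small. So the deleted part has small image, and the closed remainder $Z_0$ is nonempty.

Every nonempty relatively open subset of $Z_0$ has non-small image. Otherwise some basic open set meeting $Z_0$ would have small image and would have been deleted.

**Step 2: anchor sentences.** Let $\psi_h(x)=(\Phi_h(x),s(x),1)\in\mathbb R^{r+2}$. Then $\|\psi_h(x)\|=s(x)\le e^{\kappa s(x)}/\kappa$.

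Choose $h_0\in f(Z_0)$ to maximize the dimension of $W=\operatorname{span}\{\psi_{h_0}(x):x\in\Sigma\}$. Let $A$ be a set of sentences whose vectors form a basis of $W$. Let $Z_1$ be the set of $z\in Z_0$ for which $f(z)$ agrees with $h_0$ on $A$. It is nonempty, and both closed and open in $Z_0$. By maximality, $\psi_h(x)\in W$ for all $h\in f(Z_1)$ and all $x$.

For $\xi\in W$, let $\Lambda(\xi)$ be the signed measure on $A$ with $\sum_{x\in A}\Lambda(\xi)(x)\psi_{h_0}(x)=\xi$. The map $\Lambda$ is linear, so $\|\Lambda(\xi)\|_\kappa\le B\|\xi\|$ for some $B$.

**Step 3: a uniform constant.** Let $\tau$ be the average of $\psi_{h_0}$ over $A$. Let $\mathcal P$ consist of the triples $(z,P,e)$ with $z\in Z_1$, $e\in\mathcal E$, $P\ge0$, $\|P\|_\kappa<\infty$, $P>0$ on $A$, and
$$\sum_xP(x)\psi_{f(z)}(x)=\tau.\tag{4}$$
The last coordinate of (4) makes $P$ a distribution, and the others fix $\rho^*$. So each triple is a problem, with true tagger $f(z)$.

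Use the norm $\|\cdot\|_\kappa$ for $P$ and the product topology for $e$. The left side of (4) is continuous by dominated convergence. Thus $\mathcal P$ is the intersection of a closed set and an open set in a Polish space. It is nonempty, since $P$ may be uniform on $A$. Baire's theorem therefore applies to it.

For fixed $m$, $\mathrm{Err}_m$ is continuous on $\mathcal P$. To see this, take a convergent sequence of triples. The laws of $(x,\tilde y)$ converge pointwise on a countable set, and hence in total variation. The mass on which the true taggers differ from their limit tends to zero. The statistics given to the learner do not change.

The closed sets $\{\mathrm{Err}_m\le CR(m)\text{ for all }m\}$, for $C=1,2,\dots$, cover $\mathcal P$. So one of them has an interior point $(z,P,e)$.

**Step 4: perturbation.** For a finite $F\supseteq A$, put
$$P_0=P\mathbf 1_F+\Lambda\Big(\sum_{x\notin F}P(x)\psi_{f(z)}(x)\Big).$$
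This satisfies (4) and tends to $P$ as $F$ grows. Fix $F$ large enough that $(z,P_0,e)$ is also an interior point.

Keeping $P_0$ fixed and enlarging $F$ if needed, we find an open $V\ni z$ in $Z_1$ and an $\varepsilon>0$ as follows. The bound $CR(m)$ holds for every $(z',P',e')\in\mathcal P$ with $z'\in V$, $\|P'-P_0\|_\kappa<\varepsilon$, and $e'=e$ on $F$. Shrink $V$ so that the members of $G=f(V)$ agree on $F$. By Step 1, $G$ is not small.

Define
$$P_{h,w}=P_0+w-\Lambda\Big(\sum_xw(x)\psi_h(x)\Big).$$
It satisfies (4) for $h$, and $\|P_{h,w}-P_0\|_\kappa\le(1+B/\kappa)\|w\|_\kappa$. Let $q=\frac12\min_{x\in A}P_0(x)$, and choose $\delta$ with $(1+B/\kappa)\delta<\min\{\varepsilon,q\}$. This gives (a) and (c). Part (b) follows from the linearity of $\Lambda$, because $\psi_h-\psi_{h'}=(\Phi_h-\Phi_{h'},0,0)$. ∎

### A.5 Proof of Theorem 5

Identify each tagger with the set of sentences it tags `U`. A nested family is $1$-stable in both settings, through the first coordinate of $\Phi$. By Proposition 2, a family of such taggers that is stable in the ratio setting is nested. So it suffices to prove the negative claims in the statistics setting. There, let
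$$D(x)=\Phi(x,\mathtt U\cdots\mathtt U)-\Phi(x,\mathtt O\cdots\mathtt O)\in[-2,2]^r.$$

**(a)** The model $H_1$ is the union of two nested families, given by $v\ge0$ and $v<0$. It is uncountable because $g(\Sigma)$ is somewhere dense. Apply Theorem 4(ii).

**(b)** Let $r\ge k$. For $2\le i\le k$, let coordinate $i$ of $\Phi$ be $N(y)/|x|$ on group $i$ and zero elsewhere. Two taggers are nested within each group. Their weighted disagreement is therefore at most $\Delta_w$ in each group $i\ge2$, and at most $k\Delta_w$ in group $1$. So $T_k$ is $2k$-stable.

Now let $r<k$, and suppose $T_k$ is tame. By Baire's theorem, the threshold vectors of one stable family are dense in an open box inside $(0,1)^k$. For each $i$, pick $x_i$ in group $i$ with its feature inside the $i$th side of the box. The family realizes every pattern on $x_1,\dots,x_k$.

There is a nontrivial relation $\sum_i\alpha_iD(x_i)=0$. Take $h$ in the family containing $x_i$ exactly when $\alpha_i>0$, and $h'$ with the opposite pattern. The weighting $w(x_i)=|\alpha_i|$ has $\Delta_w(h,h')=0$, contradicting (1).

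**(c)** By setting the other weights to zero, we may assume $d=2$. Let $g(\Sigma)$ be dense in an open disc. Let $\Omega\subseteq\mathbb R^3$ be the open set of parameters with $v\ne0$ whose decision line meets the disc.

Suppose $H_2$ is tame. By Baire's theorem, the parameters of some $K$-stable family $G$ are dense in a nonempty open set $\Omega'\subseteq\Omega$. Color the sentences with finitely many colors so that $\|D(x)-D(x')\|\le1/K$ within each color.

The points of the disc that lie on a line from $\Omega'$ form a nonempty open set. A finite union of nowhere dense sets is nowhere dense. So the encodings of one color are dense in some nonempty open subset $Q$ of this set.

Take a line from $\Omega'$ that meets $Q$, and two distinct points of $Q$ on it. Approximate them by $g(x)$ and $g(x')$, with $x$ and $x'$ of that color. If the approximation is close enough, the line through $g(x)$ and $g(x')$ still has a parameter in $\Omega'$.

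Rotate this line slightly about the midpoint of the two points, once in each direction. The two rotations strictly separate the points in opposite ways, and both patterns persist on open subsets of $\Omega'$. So some $h\in G$ contains $x$ but not $x'$, and some $h'\in G$ contains $x'$ but not $x$. With unit weights on $x$ and $x'$, inequality (1) gives
$$2\le K\|D(x)-D(x')\|\le1.$$
This contradiction shows that $H_2$ is not tame, and Theorem 4(iii) applies. ∎

### A.6 Proof of Theorem 6

Suppose an uncountable $H$ has rate $R$. Take $Z_0$ from Step 1 of Lemma 8, with "small" meaning countable, and fix $\kappa>0$. Let $\rho$ be the statistics of some finitely supported problem whose true tagger lies in $f(Z_0)$.

Consider the triples $(z,P,e)$ with $z\in Z_0$, $P$ a distribution with $\|P\|_\kappa<\infty$, and $e\in(0,1]^\Sigma$. Since $\rho^*$ is continuous, those with $\|\rho^*-\rho\|<\gamma$ form a nonempty open set. Give the learner $\rho$ on all of them. As in Step 3, there are a constant $C$ and a nonempty open subset on which $\mathrm{Err}_m\le CR(m)$ for all $m$.

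This subset contains a triple $(z,P_0,e)$ with $P_0$ finitely supported. So there are an open $V\ni z$ and a finite $F\supseteq\operatorname{supp}P_0$ such that it contains every $(z',P',e')$ with $z'\in V$, $P'$ close to $P_0$, and $e'=e$ on $F$. We may assume that the members of $f(V)$ agree on $F$.

Since $f(V)$ is uncountable, two of its members differ at some $x\notin F$. Give both the distribution $(1-\omega)P_0+\omega\mathbf 1_{\{x\}}$ for a fixed small $\omega>0$, and set $e'(x)=1/(2m)$. The samples can be coupled to agree unless $x$ is selected for annotation. So (2) gives $\omega\le4CR(m)$ for every $m$, a contradiction. ∎

### A.7 Proof of Theorem 7

Suppose a learner has error $O(m^{-\alpha})$ on every problem with the EE annotator. The model $H_{\rm EE}$ is not tame, because its restriction to sentences without `d` is $H_2$. Apply Lemma 8 with the EE annotator, $\kappa=\alpha/2$, and "small" meaning tame.

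The resulting family $G$ is not a chain. So there are $h,h'\in G$ and sentences $x,x'$ without `d` such that only $h$ tags $x$ with `U`, and only $h'$ tags $x'$ with `U`.

Let $x_n$ and $x_n'$ be these sentences preceded by $n$ copies of `d`. They lie outside $F$, since $h$ and $h'$ differ on them. Define a weighting by
$$w(x_n)=\frac{\omega e^{-\kappa n}}{|x|},\qquad w(x'_n)=\frac{\omega e^{-\kappa n}}{|x'|},$$
where $\omega>0$ is small enough that $\|w\|_\kappa\le\delta$ for every $n$. Then $\Delta_w(h,h')=0$, so $P_{h,w}=P_{h',w}$.

The annotations in the two problems can be coupled to agree unless the annotator makes fewer than ten marks in the prefix. This has probability at most $10n^9(0.2)^{n-9}$, which is below $e^{-n}$ for large $n$. At $m=\lfloor e^n/2\rfloor$, the sample laws are therefore within total variation $1/2$.

Now (2) gives $|w|\le4Cm^{-\alpha}$. The left side has order $e^{-\alpha n/2}$ and the right side has order $e^{-\alpha n}$, a contradiction for large $n$. ∎
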